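# Limits of the Curse of Covariate Shifts: Label Noise, Overshoot, and the Optimal Rate of Directional Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2024) proved that in logistic classification, adversarially shifted covariates align with an uninformative direction at rate $\log^2 T/T^2$. We determine how far this result extends and how much its rate can be improved, over all log-concave label noise satisfying mild regularity conditions. Three results hold for almost every initial point in the relevant region, however small the fixed step size. (1) No noise law achieves a rate faster than $(\log T/(T\log\log T))^2$, and an explicit law attains this bound with the sharp constant. (2) The probit and log-log links converge more slowly than the logistic link, although their gradient flows converge faster. (3) Under bounded noise the covariates have no limiting direction, and we identify the arc that they sweep forever. The common cause is an overshoot of the discrete dynamics. We prove that only a null set of trajectories avoids it.

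## 1. Introduction

An adversary who moves covariates to hurt a fixed model also selects the data from which the next model is learned. Liang (2024) identified where gradient ascent takes the covariates in two linear problems. In regression they align exponentially fast with the signal that remains to be learned. In logistic classification they align with a *curse direction* $\Delta_{\rm c}$, orthogonal to the true parameter, and the misalignment after $T$ steps is $O(\log^2T/T^2)$.

The logarithm comes from the exponential tail of logistic label noise, so one might expect lighter noise to remove it. For the gradient flow this is correct: Gaussian noise gives $O(\log T/T^2)$ and bounded noise gives $O(1/T^2)$. Liang's theorem, however, concerns a fixed step size, and there the expectation fails. We study the following question.

> *For which laws of the label noise does the adversarial shift converge in direction, and what is the fastest rate that any of them allows?*

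For regular log-concave noise, the shift converges exactly when the noise is unbounded. The logistic rate can be improved by a factor $(\log\log T)^2$ and no further. The table lists the upper envelope of the misalignment along almost every trajectory, where $\eta$ is the normalized step size.

| Label noise | Gradient flow | Fixed step size |
|---|---|---|
| Logistic | $O(\log^2T/T^2)$ | $\Theta(\log^2T/T^2)$ |
| Optimal (Poisson-like tail) | $O\big((\tfrac{\log T}{T\log\log T})^2\big)$ | $\Theta\big((\tfrac{\log T}{T\log\log T})^2\big)$ |
| Gaussian (probit) | $O(\log T/T^2)$ | $T^{-2}e^{(2\eta+o(1))\sqrt{2\log T}}$ |
| Gumbel (log-log) | $O((\log\log T)^2/T^2)$ | $T^{-2e^{-\eta}+o(1)}$ |
| Bounded | $O(1/T^2)$ | no convergence |

All rows hold with the logistic loss kept fixed. The loss alone therefore does not determine whether the curse occurs.

### 1.1 Background and Literature Review

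**Adversarial covariate shift.** Gradient ascent on the inputs is a standard way to compute Wasserstein perturbations (Sinha et al., 2018). The model, the curse direction and the reduction to two summary statistics are due to Liang (2024), the closest earlier work. We know of no earlier analysis of these dynamics for a link other than the logistic one.

**Tails and implicit bias.** For gradient descent on the *parameters* with separable data, the tail of the loss controls directional convergence (Soudry et al., 2018). Nacson et al. (2019) found the exponential tail to be optimal within a poly-exponential family. We ask the analogous question about the adversary.

**Finite step sizes.** Gradient descent often crosses its stability threshold (Cohen et al., 2021). With the exponential loss, large steps can destroy directional convergence (Wu et al., 2023). The population map of Ricker (1954), whose instability was studied by May (1974), appears in our analysis, and Hofmann (2026) derives a related map for deep linear chains. In our problem the instability parameter diverges along the trajectory, so small steps only postpone its effect.

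**Null sets of trajectories.** Our proof uses two established ideas. One is to cover the orbits that stay in an expanding region by their itineraries (Bowen and Ruelle, 1975). The other is to pull null sets back through the gradient map, as in saddle-avoidance theorems (Lee et al., 2017; Muşat and Boumal, 2026). We prove the versions we need.

### 1.2 Problem Setup

Let the current model $\theta^{(0)}$ and the true parameter $\theta^\star$ be nonzero vectors in $\ell^2_{\mathbb N}$ at an angle $\varphi\in(0,\pi/2)$. For a step size $\gamma>0$, put
$$\eta:=\gamma\langle\theta^{(0)},\theta^\star\rangle,\qquad r:=\tan^2\varphi .$$
Let $\Delta_{\rm c}$ be the normalized component of $\theta^{(0)}$ orthogonal to $\theta^\star$. When $\theta^{(0)}\perp\theta^\star-\theta^{(0)}$, as Liang assumes, these are his $\eta$, $r$ and $\Delta_{\rm c}$.

**Labels and loss.** The label is $y=\mathbf 1\{\langle x,\theta^\star\rangle+\xi>0\}$, where the noise $\xi$ has density $g$. Write $G(z):=\int_z^\infty g$, so that the link is $F(z):=G(-z)$. The loss is $\ell(a,y)=\Psi(a)-ya$, and we allow two choices of $H:=\Psi'$:

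- the sigmoid, which gives the logistic loss;
- $H=F$, which gives the matching loss (Auer et al., 1995), for which $\theta^\star$ is Bayes optimal.

For logistic noise both choices give Liang's model.

**Adversarial dynamics.** Gradient ascent on the conditional risk reads
$$x_{t+1}=x_t+\gamma\nabla_x\big[\Psi(\langle x,\theta^{(0)}\rangle)-F(\langle x,\theta^\star\rangle)\langle x,\theta^{(0)}\rangle\big]_{x=x_t}.\tag{1}$$
We measure misalignment by
$$\mathcal E_T:=1-\big|\big\langle x_T/\|x_T\|,\Delta_{\rm c}\big\rangle\big| .$$

**Assumption 1 (Noise and step size).** *The density $g$ is continuous and log-concave on $\mathbb R$, has its unique maximum at $0$, and is convex on some half-line $[z_1,\infty)$. With $z_\infty:=\sup\{z:g(z)>0\}\in(0,\infty]$, the step size satisfies $\eta\,g(0)<1$ and $\eta<z_\infty$.*

The convexity condition holds for logistic, Laplace, Gaussian and Gumbel noise, and is automatic for bounded noise. Assumption 1 is in force everywhere except Proposition 5.

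**Initial points.** Call $x_0$ *admissible* if its trajectory enters
$$\Omega:=\{x:\ \langle x,\theta^\star\rangle\le0<\langle x,\theta^{(0)}\rangle,\ \ \langle x,\Delta_{\rm c}\rangle\ge C_0\},$$
where the constant $C_0$ is fixed in Lemma 8. This set contains the region in Liang's initial condition when his constant $c$ is large. The opposite wedge is handled by the symmetry $(x,y,\xi)\mapsto(-x,1-y,-\xi)$, which exchanges the two tails of $g$.

"Almost every $x_0$" means that $(\langle x_0,\theta^{(0)}\rangle,\langle x_0,\theta^\star\rangle)$ avoids a Lebesgue-null subset of the plane.

## 2. Main Results

### 2.1 Adversarial Covariate Shifts: Optimal Rate and Failure of Convergence

For $T\ge1/g(0)$, let $\zeta(T)\ge0$ solve $g(\zeta(T))=1/T$. Set $\zeta(T)=0$ for smaller $T$. Define
$$R_\delta(T):=\Big(\frac{\zeta(T)}{T}+g\big(\zeta(T)-\delta\big)\Big)^2 .$$

**Theorem 1 (Unbounded noise: the rate).** *Suppose $z_\infty=\infty$.*

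*(a) For every admissible $x_0$ there are $c,C>0$ such that, for all large $T$,*
$$c\,\zeta(T)^2/T^2\le\mathcal E_T\le C R_\eta(T).$$
*In particular $\mathcal E_T\to0$.*

*(b) For almost every admissible $x_0$ and every $\delta\in(0,\eta)$,*
$$\limsup_{T\to\infty}\ \mathcal E_T/R_\delta(T)>0 .$$

A lighter tail makes the first term of $R_\delta$ smaller and the second larger. Balancing them gives a bound for the whole class.

**Theorem 2 (The optimal rate).** *For every noise law satisfying Assumption 1 and almost every admissible $x_0$,*
$$\limsup_{T\to\infty}\Big(\frac{T\log\log T}{\log T}\Big)^2\mathcal E_T\ \ge\ \frac1{2r}.\tag{2}$$
*For every $\eta>0$, the density*
$$g(z)\propto\exp\Big(-\int_0^{|z|/\eta}\psi(v)\,dv\Big),\qquad\psi(v):=\log(1+v/e)-\log\log(e+v),\tag{3}$$
*satisfies Assumption 1. For this density, the sequence in (2) converges to $1/(2r)$ for every admissible $x_0$.*

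**Theorem 3 (Bounded noise: no limiting direction).** *Suppose $z_\infty<\infty$. For almost every admissible $x_0$, the set of limit points of $x_T/\|x_T\|$ is exactly the nondegenerate arc*
$$\Big\{\cos\phi\;\Delta_{\rm c}-\sin\phi\;\frac{\theta^\star}{\|\theta^\star\|}\ :\ 0\le\phi\le\arctan\big(\eta\sqrt r\,g(z_\infty-\eta)\big)\Big\}.$$

Liang's motivating case takes $\theta^{(0)}$ to be the projection of $\theta^\star$ onto a subspace containing $x_0$. The two initial scores then coincide, which is a null event in the plane. The lower bounds cannot be evaded by restricting to this case.

**Proposition 4 (Best-response initialization).** *Suppose $\theta^{(0)}\perp\theta^\star-\theta^{(0)}$, $H=F$ and $g>0$ on $\mathbb R$. Let $\langle x_0,\theta^{(0)}\rangle=\langle x_0,\theta^\star\rangle=a$. Then $x_0$ is admissible for all large $a$, and there are arbitrarily large $a$ for which the conclusions of Theorem 1(b) and (2) hold.*

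On the other hand, Theorems 2 and 3 need some restriction on the shape of the noise.

**Proposition 5 (Log-concavity cannot be dropped).** *Take the logistic loss and any $\eta>0$. There is a compactly supported density, satisfying all of Assumption 1 except log-concavity, for which $\mathcal E_T=O(T^{-2})$ on a nonempty open subset of $\Omega$, whatever the value of $C_0$.*

### 2.2 Impact on the Learner

Consider Liang's sequential game with the matching loss and a fixed number $n$ of particles. The learner samples from the normalized points $x_T^i/\|x_T^i\|$, observes fresh labels, and takes one gradient step of size $\alpha>0$ to reach $\theta^{(1)}$. Let
$$\Gamma_T:=\mathbb E\,\langle\theta^{(1)}-\theta^{(0)},\theta^\star\rangle$$
be the expected progress along the true parameter, given the particles. Liang's proof of the curse shows that this progress vanishes as $T\to\infty$ for logistic noise.

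**Corollary 6.** *For almost all admissible $x_0^1,\dots,x_0^n$, we have $\Gamma_T\to0$ if $z_\infty=\infty$, and $\limsup_T\Gamma_T>0$ if $z_\infty<\infty$.*

### 2.3 Examples

**Logistic.** Here $R_\eta(T)\asymp\zeta(T)^2/T^2\asymp\log^2T/T^2$. Liang's rate is therefore exact, as can also be read from his envelope bounds.

**Probit.** Here $\zeta(T)\sim\sqrt{2\log T}$ and $Tg(\zeta(T)-\delta)=e^{\delta\zeta(T)-\delta^2/2}$. Letting $\delta\uparrow\eta$ in Theorem 1 gives, for almost every admissible $x_0$,
$$\limsup_{T\to\infty}\frac{\log(T^2\mathcal E_T)}{\sqrt{2\log T}}=2\eta .$$
Thus no bound of the form $\mathrm{polylog}(T)/T^2$ holds.

**Log-log.** For $F(z)=\exp(-e^{-z})$ we have $g(z)=\exp(z-e^z)$ and $e^{\zeta(T)}\sim\log T$. Hence $g(\zeta(T)-\delta)=T^{-e^{-\delta}+o(1)}$, and for almost every admissible $x_0$,
$$\limsup_{T\to\infty}\frac{\log\mathcal E_T}{\log T}=-2e^{-\eta}.$$
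The step size now enters the polynomial exponent.

**Epanechnikov.** For $g(z)=\frac34(1-z^2)_+$ and $\eta<1$, the direction keeps sweeping an angle of $\arctan\big(\frac34\sqrt r\,\eta^2(2-\eta)\big)$.

### 2.4 Intuition of the Proof

Put $q:=\gamma\|\theta^\star\|^2$ and $\beta:=r\eta^2$, and define
$$z:=-\langle x,\theta^\star\rangle,\qquad A:=q\langle x,\theta^{(0)}\rangle,\qquad w:=A+\eta z=\sqrt\beta\,\|\theta^\star\|\,\langle x,\Delta_{\rm c}\rangle .$$
Call $D:=H(A/q)-G(z)$ the *drift* and $\kappa:=Ag(z)$ the *kick*. The gradient in (1) is $D\theta^{(0)}-(\kappa/q)\theta^\star$. Writing $+$ for the next iterate, we get
$$w^+=w+\beta D,\qquad z^+=z-\eta D+\kappa,\qquad A^+=(1-\eta g(z))A+(\beta+\eta^2)D.\tag{4}$$
The component $x^\perp$ of $x$ orthogonal to $\theta^{(0)}$ and $\theta^\star$ never changes, and
$$\|\theta^\star\|\,x=\frac{w}{\sqrt\beta}\,\Delta_{\rm c}-z\,\frac{\theta^\star}{\|\theta^\star\|}+\|\theta^\star\|\,x^\perp.\tag{5}$$

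The rest of this subsection is informal. The coordinate $w$ grows linearly, so everything depends on the size of $z$. The drift lowers $z$ by about $\eta$ per step, and the kick balances it near $z=\zeta(t)$. If $\rho$ is the slope of $-\log g$ there, successive kicks roughly follow the Ricker map
$$\kappa^+\approx\kappa\,e^{\rho(\eta-\kappa)},$$
whose fixed point is unstable once $\eta\rho>2$. For logistic noise $\rho\to1$. For tails lighter than every exponential, $\rho\to\infty$, so every step size eventually becomes too large. The particle can then land up to $\eta$ past the balance point and receive a kick of order $t\,g(\zeta(t)-\eta)$.

The difficulty is to show that such landings do occur. Consider trajectories that never land more than $\delta<\eta$ past the balance point. Each consists of blocks: one kick, followed by a descent. A block of length $n$ stretches distances by about $\eta n\rho$, and the possible lengths satisfy $n\lesssim e^{\rho\delta}$. The inverse stretching factors therefore sum to
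$$\sum_{n\lesssim e^{\rho\delta}}\frac1{\eta n\rho}\approx\frac\delta\eta<1,$$
which forces these trajectories to form a null set. Appendix A makes this rigorous, allowing for the variation of $\rho$ and the feedback of $z$ on $w$.

## 3. Discussion and Future Work

Directional convergence in classification depends on the tail of the label noise, and logistic noise is close to the best case. The flow and its discretization behave differently at arbitrarily small step sizes. Several questions remain.

**Typical times.** The overshoot bounds hold along a subsequence that depends on the trajectory. We do not determine how often large excursions occur, which would be needed to make Corollary 6 uniform in $n$. The Ricker heuristic suggests that they begin late for small steps, around $\log T\approx2/\eta^2$ for probit noise.

**Finer statements.** Theorem 1 leaves the gap between $\delta<\eta$ and $\delta=\eta$. Proposition 4 gives some values of $a$, and we do not know whether its conclusion holds for almost all of them.

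**Other losses.** Our losses have bounded slope. The probit log-likelihood grows quadratically and needs a different analysis.

## Appendix A. Proofs

The function $V:=-\log g$ is convex on $[0,z_\infty)$ and increases strictly to $\infty$. Its right derivative $\rho$ is nondecreasing, and positive on $(0,z_\infty)$. Call the noise *light* if $\rho(z)\to\infty$ as $z\uparrow z_\infty$. Bounded noise is light, since $V$ then diverges on a bounded interval.

For $0<\delta\le\eta$ and large $T$, put
$$K_\delta(T):=Tg(\zeta(T)-\delta)=\exp\big(V(\zeta(T))-V(\zeta(T)-\delta)\big),$$
so that $R_\delta(T)=(\zeta(T)+K_\delta(T))^2/T^2$. The positive constants $c,C$ may change from line to line.

### A.1 Proofs of the Theorems in Section 2.1

The three theorems follow from Lemmas 7–9, stated after their proofs.

**Proof of Theorem 1.** By Lemma 8, $z_T\to\infty$, $A_T\to\infty$ and $z_T=o(T)$. Hence $D_T\to1$ and $w_T\sim\beta T$. By (5),
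$$\mathcal E_T\sim\frac{z_T^2}{2\beta T^2}.\tag{6}$$
Part (a) now follows from Lemmas 7(a) and 8.

If the noise is not light, $K_\delta$ is bounded and (b) follows from (a). If it is light, Lemma 9 gives $0\le z_{T-1}\le\zeta(T)-\delta$ infinitely often. At such times $z_T\ge\kappa_{T-1}-\eta\ge cK_\delta(T)-\eta$. Since $K_\delta\to\infty$,
$$\limsup_T\ z_T/K_\delta(T)>0.\tag{7}$$
Also $z_T\ge\zeta(T)/2$ for all large $T$. Together with (6), this proves (b). ∎

**Proof of Theorem 2.** For bounded noise the left side of (2) is infinite by Theorem 3. So let $z_\infty=\infty$, and put $L(T):=\log T/\log\log T$. By (6) and $\beta=r\eta^2$, it suffices to show that $\limsup z_T/L(T)\ge\eta$.

If $\limsup\zeta(T)/L(T)\ge\eta$, this follows from $z_T\ge\zeta(T)-O(1)$. Otherwise the noise is light, and there are $0<\delta_0<\delta<\eta$ with $\zeta(T)\le\delta_0L(T)$ for all large $T$. By convexity of $V$,
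$$\log K_\delta(T)\ge\delta\,\frac{V(\zeta(T))-V(0)}{\zeta(T)}=\frac{\delta\log(g(0)T)}{\zeta(T)}\ge\log\log T$$
for large $T$. Then (7) gives $\limsup z_T/L(T)=\infty$. This proves (2).

Now take the density (3). We have $\psi(0)=0$, and $\psi$ increases strictly to $\infty$ with $\psi'\to0$. So $g$ is log-concave with unique mode $0$, and it is eventually convex because $\psi^2\ge\psi'$ eventually. From $\psi(v)\le v/e$ we get $1/g(0)\ge\eta\sqrt{2\pi e}>\eta$. Thus Assumption 1 holds.

Since $\int_0^v\psi\sim v\log v$, we have $\zeta(T)\sim\eta L(T)$. Moreover $K_\eta(T)\le e^{\psi(\zeta(T)/\eta)}=o(\zeta(T))$. Lemma 8 gives $z_T\sim\eta L(T)$, and (6) finishes the proof. ∎

**Proof of Theorem 3.** Put $g_*:=g(z_\infty-\eta)>0$. By (5), it suffices to show that the limit points of $z_t/w_t$ form the interval $[0,g_*]$.

Lemma 9 gives $\liminf z_t=z_\infty-\eta$. Hence $\liminf z_t/w_t=0$. Along a subsequence with $z_t\to z_\infty-\eta$ we have $A_t/w_t\to1$, so $z_{t+1}/w_{t+1}\to g_*$. Also $\kappa_t\le(g_*+o(1))w_t$, so inequality (9) below gives $\limsup z_t/w_t\le g_*$.

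Finally, $z_{t+1}\ge z_t-\eta$ and $w_{t+1}\le w_t+\beta$, so the ratio decreases by at most $o(1)$ in one step. Every intermediate value is therefore a limit point. ∎

**Lemma 7 (Tails).** *Fix $C>0$ and $\delta\in(0,\eta]$, and let $T\to\infty$.*

*(a) We have $\zeta(T)=O(\log T)$, $\zeta(CT)-\zeta(T)=O(1)$ and $\zeta(T+C)-\zeta(T)\to0$. The function $K_\delta$ is eventually nondecreasing and at least $1$.*

*(b) If the noise is not light, then $\zeta(T)\asymp\log T$ and $K_\delta$ is bounded.*

*(c) If the noise is light, then $\zeta(CT)-\zeta(T)\to0$ and $K_\delta(T)\to\infty$.*

*(d) For $0<z<z_\infty$ and $v\ge0$,*
$$g(z+v)\le g(z)e^{-\rho(z)v},\qquad G(z+v)\le g(z)e^{-\rho(z)v}/\rho(z).\tag{8}$$

**Proof.** The function $\zeta(T)=V^{-1}(\log T)$ is concave in $\log T$, with right slope $1/\rho(\zeta(T))$. This gives all the claims about $\zeta$. The identity $\log K_\delta(T)=\int_{\zeta(T)-\delta}^{\zeta(T)}\rho$ gives the claims about $K_\delta$ in (a) and (b). In case (c), for each $C$ we eventually have $0\le\zeta(T)-\delta\le\zeta(T/C)$, so $K_\delta(T)\ge C$. Part (d) is the tangent-line inequality for $V$, and its integral. ∎

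**Lemma 8 (Envelopes).** *For $C_0$ large, $\Omega$ is forward invariant, and $c_0\le D\le1$ on $\Omega$ for some $c_0>0$. Put $c_1:=(1-\eta g(0))/2$. Every admissible trajectory satisfies, for all large $t$,*
$$w_t\asymp t,\qquad c_1w_t\le A_t\le w_t,\qquad\zeta(ct)-\eta\le z_t\le\zeta(t)+CK_\eta(t).$$
*The first two estimates are uniform over compact sets of initial states $(w_0,z_0)$ in $\Omega$.*

**Proof.** *Invariance.* Write $\Omega=\{z\ge0,\ A>0,\ w\ge W_0\}$, with $W_0$ proportional to $C_0$. On $\Omega$, either $A\ge W_0/2$ or $z\ge W_0/(2\eta)$. Hence
$$D\ge c_0:=\min\big\{H(W_0/2q)-G(0),\ H(0)-G(W_0/2\eta)\big\},$$
which is positive for large $W_0$. By (4), $w^+>w$ and $A^+>0$. If $z\ge\eta$, then $z^+\ge0$. If $z<\eta$, then $\kappa\ge(W_0-\eta^2)g(\eta)\ge\eta$ for large $W_0$, and again $z^+\ge0$. So $\Omega$ is invariant and $w_t\asymp t$. Shifting time, we may assume $x_0\in\Omega$.

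*A first upper bound.* Let $m_t:=\zeta(2w_t/(\eta c_0))$. This sequence is nondecreasing and equals $\zeta(t)+O(1)$. If $z_t\ge m_t$, then $\kappa_t\le\eta c_0/2$ and $z_{t+1}<z_t$. Otherwise $z_{t+1}\le m_t+\kappa_t$. Thus for $T>t_1$,
$$z_T\le\max\Big\{z_{t_1},\ m_T+\max_{t_1\le t<T}\kappa_t\Big\}.\tag{9}$$
Take $t_1=0$ and use $\kappa_t\le g(0)w_T$. This gives $A_T=w_T-\eta z_T\ge c_1w_T$ for large $T$, uniformly on compact sets.

*The lower envelope.* Choose $c\in(0,1]$ with $A_t\ge2\eta ct$ for large $t$. For such $t$:

- if $z_t<\zeta(ct)$, then $\kappa_t\ge2\eta$ and $z_{t+1}\ge z_t+\eta$;
- if $z_t\ge\zeta(ct)$, then $z_{t+1}\ge\zeta(ct)-\eta$.

The second case occurs at arbitrarily large times, because $\zeta(ct)=O(\log t)$. The increments of $\zeta(ct)$ are eventually below $\eta$, so induction gives $z_{t+1}\ge\zeta(ct)-\eta$ for all large $t$. Halving $c$ gives the stated bound.

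*The upper envelope.* The lower envelope is eventually positive, because $\eta<z_\infty$. Hence $\kappa_t\le w_tg(\zeta(ct)-\eta)\le CK_\eta(ct)\le CK_\eta(t)$ for large $t$. Substitute this into (9). ∎

**Remark (Gradient flow).** For the flow $\dot w=\beta D$, $\dot z=\kappa-\eta D$, the set $\Omega$ is also invariant, since $\dot A>0$ at $A=0$ and $\dot z>0$ at $z=0$. Moreover $\dot z<0$ whenever $z\ge m_t$. So $z_t\le\zeta(t)+O(1)$ and $\mathcal E_t=O(\zeta(t)^2/t^2)$. This gives the middle column of the table.

**Lemma 9 (Overshoot).** *If the noise is light, then almost every admissible trajectory satisfies*
$$\liminf_{t\to\infty}\,\big(z_t-\zeta(t)\big)=-\eta.\tag{10}$$

### A.2 Technical Lemmas and Proof of Lemma 9

Assume the noise is light. Fix $\delta\in(0,\eta)$, and put $\epsilon:=(\eta-\delta)/4$ and $\rho_0:=\rho(\eta-\delta)>0$.

Call a time $t$ *active* if $\kappa_t\ge\epsilon$, and *passive* otherwise. Call a trajectory in $\Omega$ *$W$-tame* if $w_0\ge W$, time $0$ is active, and
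$$A_t\ge c_1w_t,\qquad z_t\ge\zeta(w_t)-\delta\qquad\text{for all }t\ge0.\tag{11}$$
A *block* of length $n$ is a pair of consecutive active times $t$ and $t+n$.

In this subsection $o(1)$ refers to $W\to\infty$. All such terms and all constants are uniform over tame trajectories and their blocks.

**Lemma 10 (Blocks).** *For large $W$, every $W$-tame trajectory has infinitely many active times. There is $\lambda=\lambda(W)<1$, with $\lambda\to1$, such that every block satisfies the following, where $\bar w:=w_0+\beta t$.*

*(a) $\lambda\bar w\le A_t\le w_t\le\bar w$ and $\zeta(\lambda\bar w)-\delta\le z_t\le\zeta(\bar w/\epsilon)$.*

*(b) $n\le C\bar w$ and $w_{t+n}\le C\bar w$. Also $z_{t+n-j}\ge\zeta(\lambda\bar w)+2j\epsilon$ for $1\le j<n$.*

*(c) $\eta(n-2)\le\kappa_t\le\eta(n+1)$.*

**Proof.** At a passive time $s$ we have $g(z_s)<\epsilon/(c_1W)$ and $A_s\ge c_1W$. So $D_s=1-o(1)$, and
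$$z_{s+1}\le z_s-\eta+\epsilon+o(1)\le z_s-\delta-2\epsilon.\tag{12}$$
Since $z\ge0$, passive runs are finite. In a block, $2\epsilon(n-1)\le z_{t+1}\le w_{t+1}/\eta$. Therefore $n\le Cw_t$ and $w_{t+n}\le Cw_t$.

Apply (12) backwards from $z_{t+n}\ge\zeta(w_t)-\delta$ to get
$$z_{t+n-j}\ge\zeta(w_t)+2j\epsilon\qquad(1\le j<n).\tag{13}$$
Since $H'$ is a log-concave density, $1-H(a)+H'(a)\le Ce^{-ca}$ for $a\ge0$. Combining this with (8) and (13),
$$\sum_{t<s<t+n}(\kappa_s+1-D_s)\le C\sum_{j\ge1}e^{-2j\epsilon\rho(\zeta(w_t))}+Cne^{-cw_t}=o(1).\tag{14}$$
Summing (4) over the block now gives
$$z_{t+n}-z_t=\kappa_t-\eta D_t-\eta(n-1)+o(1).$$
At any active time $s$ we have $w_sg(z_s)\ge\epsilon$, so $z_s\le\zeta(w_s/\epsilon)$. Thus $z_t$ and $z_{t+n}$ both lie in $[\zeta(w_t)-\delta,\ \zeta(Cw_t/\epsilon)]$, an interval of length $\delta+o(1)$. As $0\le D_t\le1$ and $\delta<\eta$, part (c) follows.

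For large $W$ we have $z_t\ge\eta-\delta$. Then (8) and (c) give
$$G(z_t)\le\frac{g(z_t)}{\rho_0}=\frac{\kappa_t}{\rho_0A_t}\le\frac{Cn}{W}.$$
With (14), this shows $\sum_{t\le s<t+n}(1-D_s)\le o(1)\,n$. Summing over earlier blocks, $w_t\ge w_0+(1-o(1))\beta t$ at every active time. At such a time also $A_t\ge w_t-C\log w_t$. This proves (a), and (b) then follows from (13) and the bounds preceding it. ∎

For $\bar w\ge W$ and $n\ge1$, define
$$z_-:=\zeta(\lambda\bar w)-\delta,\qquad M:=\frac{\bar w\,g(z_-)}{\eta},\qquad h_n:=\max\Big\{z_-,\ \zeta\Big(\frac{\lambda\bar w}{\eta(n+1)}\Big)\Big\},$$
$$\Lambda_n(\bar w):=\max\{\epsilon,\eta(n-2)\}\,\rho(h_n).$$
By Lemma 10(a) and (c), every block satisfies
$$n\le M+2,\qquad z_t\ge h_n,\qquad\kappa_t\ge\max\{\epsilon,\eta(n-2)\}.\tag{15}$$

**Lemma 11 (Counting).** *As $W\to\infty$, uniformly in $\bar w\ge W$,*
$$\inf_n\Lambda_n(\bar w)\to\infty\qquad\text{and}\qquad\sum_{1\le n\le M+2}\frac1{\Lambda_n(\bar w)}\le\frac\delta\eta+o(1).$$

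**Proof.** Fix an integer $N\ge3$. For $n\le N$ we have $\rho(h_n)\to\infty$, so these terms contribute $o(1)$ to the sum. For $n>N$ we have $\Lambda_n\ge\eta(N-2)\rho_0$. Since $N$ is arbitrary, the first claim follows.

Next, $M\ge K_\delta(\lambda\bar w)/\eta\to\infty$. If $n+2\le\lambda M$, then both $h_n$ and $h_{n+1}$ equal the second entry in their maximum. By convexity,
$$\frac1{n+2}\le\log\frac{n+2}{n+1}=V(h_n)-V(h_{n+1})\le\rho(h_n)(h_n-h_{n+1}).$$
The corresponding part of the sum therefore telescopes:
$$\sum_{N<n\le\lambda M-2}\frac1{\Lambda_n}\le\frac{N+2}{N-2}\cdot\frac{h_1-z_-}{\eta}\le\frac{N+2}{N-2}\cdot\frac{\delta+o(1)}\eta .$$
At most $(1-\lambda)M+5$ terms remain. Each is at most $1/(\eta\rho_0(\lambda M-4))$, so together they contribute $o(1)$. Let $N\to\infty$. ∎

**Lemma 12 (Expansion).** *Let two $W$-tame trajectories have the same $w_0$ and share a block $t,t+n$. Write $P_s:=w_s-\tilde w_s$ and $Z_s:=z_s-\tilde z_s$. If $W$ is large and $|P_t|\le|Z_t|$, then*
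$$|P_{t+n}|\le|Z_{t+n}|\qquad\text{and}\qquad|Z_{t+n}|\ge(1-o(1))\,\Lambda_n(\bar w)\,|Z_t|.$$

**Proof.** *The active step.* By symmetry assume $z_t\le\tilde z_t$. We have $|A_t-\tilde A_t|\le(1+\eta)|Z_t|$. By convexity of $V$ and (15),
$$\kappa_t-\tilde\kappa_t=\tilde\kappa_t\big(e^{V(\tilde z_t)-V(z_t)}-1\big)+(A_t-\tilde A_t)g(z_t)\ge(\Lambda_n-C)|Z_t|.$$
The drift $D$ is a Lipschitz function of $(w,z)$. So (4) and Lemma 11 give
$$|Z_{t+1}|\ge(\Lambda_n-C)|Z_t|,\qquad|P_{t+1}|\le C|Z_t|\le o(1)|Z_{t+1}|.\tag{16}$$

*The passive steps.* Put $\bar z:=\zeta(\lambda\bar w)$. For large $W$, the density $g$ is convex on $[\bar z+\epsilon,\infty)$. For unbounded noise this is Assumption 1, and for bounded noise $g$ vanishes there. Hence, on $[\bar z+2j\epsilon,\infty)$, both $g$ and its Lipschitz constant are at most
$$Cg(\bar z+j\epsilon)\le C\bar w^{-1}e^{-j\epsilon\rho(\bar z)}.$$
At time $s=t+n-j$, both $z_s$ and $\tilde z_s$ lie in this half-line, and $c\bar w\le A_s,\tilde A_s\le C\bar w$, by Lemma 10 and (11). Therefore
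$$|D_s-\tilde D_s|+|\kappa_s-\tilde\kappa_s|\le\omega_j\,(|P_s|+|Z_s|),\qquad\omega_j:=Ce^{-j\epsilon\rho(\bar z)}+Ce^{-c\bar w}.$$
Since $n\le C\bar w$, we have $\sum_{j<n}\omega_j=o(1)$. Iterating (4) gives
$$|P_{t+n}-P_{t+1}|+|Z_{t+n}-Z_{t+1}|\le\Big(\prod_{j<n}(1+C\omega_j)-1\Big)(|P_{t+1}|+|Z_{t+1}|)\le o(1)|Z_{t+1}|.$$
With (16), this proves both claims. ∎

**Lemma 13 (Null sets).** *Under the planar map $\Phi$ defined by (4), the preimage of a null set is null.*

**Proof.** Use the coordinates $(A,z)$ and put $k(A):=H'(A/q)/q\ge0$. The map is differentiable wherever $g'(z)$ exists, hence almost everywhere, and
$$\det\nabla\Phi=1-2\eta g(z)-\beta g(z)^2+(\beta+\eta^2)k(A)+A\big(1+\beta k(A)\big)g'(z).$$
Suppose this vanishes on a set of positive measure. By Fubini's theorem there are $A_1\ne A_2$ and a set $S$ of positive measure such that it vanishes on $\{A_1,A_2\}\times S$. Write $k_i=k(A_i)$ and subtract:
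$$(\beta+\eta^2)(k_1-k_2)+\big[A_1(1+\beta k_1)-A_2(1+\beta k_2)\big]g'(z)=0\qquad(z\in S).$$
The bracket is nonzero, since otherwise $k_1=k_2$ and then $A_1=A_2$. So $g'$ is constant on $S$. Then $2\eta g+\beta g^2$, and hence $g$, is constant on $S$. Positive level sets of $g$ have at most two points, so $g=g'=0$ on $S$. The determinant is then at least $1$, a contradiction.

Thus almost every point lies in one of the sets
$$B_j:=\{p:\ |\Phi(p')-\Phi(p)|\ge|p'-p|/j\ \text{ whenever }|p'-p|\le1/j\}.$$
Split $B_j$ into countably many pieces of diameter at most $1/j$. On each piece $\Phi$ has a Lipschitz inverse, which sends null sets to null sets. ∎

**Proof of Lemma 9.** We first show that, for large $W$, the set $E_\delta$ of initial states of $W$-tame trajectories is null.

Fix $w_0\ge W$ and lengths $n_1,\dots,n_k$. Put $\bar w_i:=w_0+\beta(n_1+\dots+n_{i-1})$. Consider all $z_0$ whose trajectory is tame and begins with blocks of these lengths. Any two such trajectories start with $P_0=0$, so Lemma 12 applies to each block in turn. At the end of the last block their $z$-coordinates differ by at most $\delta+o(1)\le\eta$, by Lemma 10(a). This set of $z_0$ therefore has diameter at most
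$$\eta\prod_{i=1}^k\frac{1+o(1)}{\Lambda_{n_i}(\bar w_i)}.$$
Sum over the values of $n_k$ allowed by (15), then over $n_{k-1}$, and so on. By Lemma 11, the slice of $E_\delta$ at $w_0$ has measure at most $\eta\,(\delta/\eta+o(1))^k$. Fix $W$ so that the base is below $1$, and let $k\to\infty$. Every slice is null. Since $E_\delta$ is Borel, it is null.

Now take an admissible trajectory. Lemmas 7(c) and 8 give $\liminf(z_t-\zeta(t))\ge-\eta$ and $\zeta(w_t)-\zeta(t)\to0$. If (10) fails, then (11) holds at all large times for some rational $\delta\in(0,\eta)$. Estimate (12) did not require the starting time to be active, so it supplies arbitrarily late active times. Hence the trajectory visits $E_\delta$. Its initial state lies in $\bigcup_{\delta}\bigcup_{t\ge0}\Phi^{-t}(E_\delta)$, a countable union of null sets by Lemma 13. ∎

### A.3 Proofs of Propositions 4 and 5 and Corollary 6

**Proof of Proposition 4.** *Admissibility.* Here $q=(1+r)\eta$. The quantity $b:=\langle x,\theta^\star-\theta^{(0)}\rangle$ starts at $0$ and obeys $b^+=b-r\kappa/(1+r)$. By induction $A_t>0$, $b_t\le0$ and $D_t\ge0$. So $w_t\ge w_0=r\eta a$.

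While $z<0$ we have $A\ge w_0$. Log-concavity gives $g(z-v)/g(z)\le g(-v)/g(0)$ for $v\ge0$, so $D\le1-G(z)\le g(z)/g(0)$. For large $a$ it follows that $z^+\ge z+g(z)\ge z+g(-a)$. Hence the trajectory enters $\Omega$.

The proofs of Theorems 1 and 2 exclude a null set only through (10). It thus suffices to assume that the noise is light and find arbitrarily large $a$ satisfying (10).

*One-step estimates.* Let $u_t(a):=z_t-\zeta(w_t)$, a continuous function of $a$. Fix $\epsilon>0$ and $\delta\in(0,\eta)$. By (4) and Lemma 7, as $w\to\infty$:

1. if $u\ge\epsilon$ and $A\ge c_1w$, then $u^+=u-\eta+o(1)$;
2. if $u=-\delta$, then $u^+\sim K_\delta(w)\to\infty$;
3. if $z=0$, then $u^+\to\infty$.

The condition $A\ge c_1w$ is automatic when $u$ is bounded.

Put $J:=[-\eta/2,\eta/4]$, and restrict to $a\ge a^*$ with $a^*$ large. Call a compact interval $I$ *wide* if $u_t(I)\supseteq J$ for some $t$. Applying estimates 1 and 2 to the endpoints of $J$ shows that this inclusion then holds at all later times.

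*A first wide interval.* Choose $t$ with $z_t(a^*)\ge0$. For each fixed time $s$, induction using the exponential decay of $g$ gives $z_s(a)=-a+O(1)$ as $a\to\infty$. So some $a'\ge a^*$ has $z_t(a')=0$, and estimate 3 gives $u_{t+1}(a')>\eta$. Since $u_{t+1}(a)\to-\infty$, there is a compact interval $I_0\subset[a^*,\infty)$ with $u_{t+1}(I_0)=J$.

Its states at time $t+1$ form a compact subset of $\Omega$. By Lemma 8, $w_s\asymp s$ and $A_s\ge c_1w_s$ uniformly on $I_0$ for large $s$.

*Refinement.* Let $I\subseteq I_0$ be wide, and let $0<\delta<\delta'<\eta$. Estimates 1 and 2 give $u_t(I)\supseteq[-\delta',-\delta]$ for all large $t$. Choose such a $t$ and a compact interval $I'\subseteq I$ with $u_t(I')=[-\delta',-\delta]$. We claim that $I'$ is wide if $t$ is large enough.

Take points of $I'$ with $u_t=-\delta$ and $u_t=-\delta'$. Their values of $w_t$ are comparable. Their values of $z_t$ tend to infinity and differ by $\delta'-\delta+o(1)$. Since the noise is light, the ratio of their kicks tends to infinity. So their next values $U,U'$ of $u$ satisfy $U\ge2\eta$ and $U'\ge10U$.

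While $u\ge\eta/4$, each step lowers it by between $3\eta/4$ and $5\eta/4$. The first point falls below $\eta/4$ within $4U/(3\eta)+1$ steps, when the second is still above $2\eta$. The image of $I'$ then contains $[\eta/4,2\eta]$, and one step later it contains $J$. This proves the claim.

Repeat the refinement with $\delta\uparrow\eta$ and $t\to\infty$. Any point in the intersection of the nested intervals has $\liminf u_t\le-\eta$. With Lemmas 7(c) and 8, this gives (10). ∎

**Proof of Proposition 5.** For small $v\ge0$, prescribe
$$g(2\eta-v)=\frac{v^5}5,\qquad g(\eta-v)=\frac{7\eta}4\Big(\frac{5v}4\Big)^4-\frac15\Big(\frac{5v}4\Big)^5 .$$
Extend $g$ to a continuous, compactly supported density that vanishes beyond $2\eta$, has mass $1/4$ on $[\eta,2\eta]$, and has the unique maximum $g(0)=3/(4\eta)$.

Put $\tau:=w^{-1/4}$ and write $z=2\eta-\tau p$. Suppose $|p-1|<c\tau$ with $c\le1$, and let $\omega:=(p-1)^2+\tau^4$. For large $w$ we have $A=w(1+O(\tau^4))$ and $D=1-O(\tau^6)$. The function $p-p^5/5$ has a critical point at $p=1$, so
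$$z^+=\eta-\tau\big(p-p^5/5\big)+O(\tau^5)=\eta-\tfrac45\tau\,(1+O(\omega)).$$
At the next step, $D=\frac34+O(\tau^5)$ and $\kappa=\frac74\eta-\frac15\tau+O(\omega)$. Hence
$$z^{++}=2\eta-\tau+O(\omega),\qquad\tau^{++}=\tau\,(1+O(\tau^4)).$$
Thus $|p^{++}-1|\le C(c^2\tau+\tau^3)$, with $C$ independent of $c$. This is less than $c\tau^{++}$ if $c<1/(2C)$ and $w$ is large.

For large $W$, the open set $\{w>W,\ |p-1|<c\tau\}\subset\Omega$ is therefore invariant under two steps. On it $z_t$ stays bounded and $w_t$ grows linearly. By (5), $\mathcal E_T=O(T^{-2})$. ∎

**Proof of Corollary 6.** Write $\hat x^i:=x_T^i/\|x_T^i\|$. Once all particles are in $\Omega$, we have $\langle\hat x^i,\theta^\star\rangle\le0<\langle\hat x^i,\theta^{(0)}\rangle$, and
$$\Gamma_T=\frac\alpha n\sum_{i=1}^n\big[F(\langle\hat x^i,\theta^{(0)}\rangle)-F(\langle\hat x^i,\theta^\star\rangle)\big]\,\big|\langle\hat x^i,\theta^\star\rangle\big| .$$
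Every term is nonnegative. If $z_\infty=\infty$, each term tends to $0$ by Theorem 1. If $z_\infty<\infty$, Theorem 3 gives a subsequence along which $\langle\hat x^1,\theta^\star\rangle\to-c<0$. Then $\limsup_T\Gamma_T\ge\frac{\alpha c}n\,(F(0)-F(-c))>0$. ∎
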